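# How Many Uncertain Examples Are Needed to Estimate the Quality of SVM Learning: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Summary.** Quality measures for Support Vector Machines (SVM) are computed from measured data, but we want their values on the actual data. We find how many examples are needed to recover these values when each example is measured once, in any dimension. Take the Gaussian kernel of unit bandwidth and classes that are non-negligible in size and in separation. Let the errors be independent, with zero means, known standard deviations $\sigma_k$, known bounds $\Delta_k\ge2\sigma_k$ with $\max_k\Delta_k\to0$, and otherwise unknown distributions. Then kernel target alignment, the class separability measure and the feature-space measure can be estimated from $n$ examples with vanishing worst-case error if and only if
$$\ln n\gg\Big(\sum_k\Delta_k^2\sigma_k^2\Big)^{1/3}.$$
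For normal errors of any size with known covariance $\Sigma$, the condition is $\ln n\gg\|\Sigma\|+\|\Sigma\|_F^{2/3}$. The estimates take nearly linear time. The same thresholds govern the optimal value and the decision function of the SVM itself, for fixed regularization and any continuous radial kernel that is positive definite in every dimension and vanishes at infinity.

## 1 Formulation of the Problem

*Measures of quality: a reminder.* A data set $D$ consists of $n\ge4$ points $x^{(i)}\in\mathbb R^d$ with labels $y_i=\pm1$. Unless stated otherwise, we use the Gaussian kernel, with its bandwidth as the unit of length:
$$K(x,x')=\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2/2},\qquad K_{ij}=K(x^{(i)},x^{(j)}).$$
Let $n^\pm$ be the class sizes, let $\phi^\pm$ be the class means of the vectors $\phi(x^{(i)})$, and let $g=\phi^+-\phi^-$. Kernel target alignment [8], the class separability measure [17] and the feature-space measure [12] are
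$$\mathrm{KTA}=\frac{\sum_{i,j}y_iy_jK_{ij}}{n\sqrt{\sum_{i,j}K_{ij}^2}},\qquad \mathrm{CSM}=\frac{s_b}{s_t},\qquad \mathrm{FSM}=\frac{\sqrt{V^+}+\sqrt{V^-}}{\|g\|}.$$
Here $s_b=n^+n^-\|g\|^2/n$ and $s_t=n-\frac1n\sum_{i,j}K_{ij}\ge s_b$. The values $V^\pm$ are the sample variances of $\langle\phi(x^{(i)}),g/\|g\|\rangle$ in the two classes.

To keep the denominators away from zero, we fix $\omega\in(0,1/3]$. We consider these three measures only on *non-degenerate* data sets, those with $n^\pm\ge\max(2,\omega n)$ and $\|g\|\ge\omega$.

*Need to go beyond linearization.* We know the labels, but instead of $x^{(i)}$ we see $\widetilde x^{(i)}=x^{(i)}+\xi^{(i)}$. Nguyen, Ho and Kreinovich [13] asked what can then be said about the actual quality. They treated small errors by linearization. For general interval errors, they proved that the exact ranges of KTA and CSM are NP-hard to compute.

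With many features, even individually small errors are too large for linearization. Suppose that two actual points coincide and that all their coordinates have independent $N(0,\sigma^2)$ errors. The actual kernel value is 1, while the measured one has mean $(1+2\sigma^2)^{-d/2}$. This bias does not decrease with $n$.

*Neither bounds nor variances suffice on their own.* Suppose that we only know the bounds $\Delta_k$. A class concentrated at one point, with random errors $\pm\Delta_k$, looks exactly like a class scattered over the vertices of a box and measured without error.

Suppose instead that we only know the means and variances. The same ambiguity arises with $\sigma_k$ in place of $\Delta_k$, because an error of variance $\sigma_k^2$ can vanish with probability arbitrarily close to 1. In both cases, errors of order $d^{-1/2}$ already cause an ambiguity of constant size. We therefore combine the two kinds of information.

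*Two models of uncertainty.* We use three parameters $a$, $b$ and $\Delta$.

- **Model I (intervals and two moments).** All errors $\xi_k^{(i)}$ are independent, with mean 0, variance $\sigma_k^2$, and $|\xi_k^{(i)}|\le\Delta_k$. The numbers $0<2\sigma_k\le\Delta_k\le1$ are known. The distributions are unknown and may differ between measurements. We put
$$a=0,\qquad b^2=\sum_k\Delta_k^2\sigma_k^2,\qquad\Delta=\max_k\Delta_k.$$
- **Model N (normal errors of any size).** The vectors $\xi^{(i)}$ are independent $N(0,\Sigma)$, with a known positive definite $\Sigma$. We put $a=\|\Sigma\|$ (operator norm), $b=\|\Sigma\|_F$ and $\Delta=0$.

For a measure $Q$, the best achievable accuracy is
$$R(Q)=\inf_{\widehat Q}\ \sup\ \mathbb E\,|\widehat Q-Q(D)|.$$
The infimum is over all estimates, possibly randomized, that use the labels and the measured values. The supremum is over the actual data sets and the admissible error distributions.

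*Main results.* Put $L=\ln n$ and
$$\Lambda=\min\left(\frac La,\ \frac{L^{3/2}}b\right),\qquad\text{with }L/0=\infty .$$
For each of KTA, CSM and FSM, in both models, Theorems 2 and 4 give
$$c\,e^{-C\Lambda}-Cn^{-1/4}\ \le\ R(Q)\ \le\ C\left(e^{-c\Lambda}+n^{-c}+\Delta^2\right).\tag{1}$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $d$, the data or the error parameters. In limit statements, $n\to\infty$, while $d$ and the error parameters may depend on $n$ arbitrarily.

By (1), if $\Delta\to0$, then $R(Q)\to0$ exactly when $\Lambda\to\infty$, that is, when
$$\frac{\ln n}{a+b^{2/3}}\to\infty .$$
Theorems 3 and 5 find the same threshold for a general class of measures and for the SVM itself.

For example, let $\sigma_k=\sigma\to0$ and $\Delta_k=3\sigma$. The tolerable error is then $\sigma\ll(\ln^3n/d)^{1/4}$, in place of $\sigma\ll d^{-1/2}$. The same condition holds for errors known to be $N(0,\sigma^2)$. For normal errors with fixed $\sigma$, a fixed small estimation error requires $\exp(\Theta(d^{1/3}))$ examples.

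*Earlier work.* Classical deconvolution treats a known error distribution in fixed dimension [2, 4]. Farahi and Vashistha [10] handle unknown errors in kernel two-sample statistics by using a subsample whose actual values are observed.

The closest work on learning is by Cesa-Bianchi, Shalev-Shwartz and Shamir [5]. For unknown noise, they use several independent measurements of each example and an analytic loss, and their bound for the Gaussian kernel is exponential in the total error variance. With side information on the noise, they treat the squared loss using one or two measurements.

The closest work mathematically is on noisy population recovery, by Polyanskiy, Suresh and Wu [14] and by De, O'Donnell and Servedio [9]. There, estimating the probability of a $d$-bit string within $\delta$, under bit flips of known constant rate, takes $\exp(\Theta(d^{1/3}\ln^{2/3}(1/\delta)))$ samples. The form of our exponent and the use of analytic continuation follow that work. Chen et al. [6] obtain a square-root exponent for a continuous analogue with Fourier measurements. Our setting differs in that the quantities are nonlinear functions of the whole kernel matrix, the features may have unequal accuracy and, in Model I, the error distributions are unknown.

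## 2 How to Correct for Probabilistic and Interval Uncertainty: Algorithms

*Patterns.* A *pattern* $H$ is a loopless multigraph on vertices $1,\dots,m$, with a label $\pm1$ at each vertex. As in the theory of graph limits [11], its *density* is
$$T_H(D)=n^{-m}\sum_{i_1,\dots,i_m}\mathbf 1[\,y_{i_1},\dots,y_{i_m}\text{ are the labels of }H\,]\prod_{\text{edges }pq}K(x^{(i_p)},x^{(i_q)}).$$
A *rooted* pattern has one more vertex, which is unlabeled and is placed at an exactly known point $x$.

*Main idea.* Direct correction of the bias can lead to an enormous variance. We introduce a parameter $w$ that plays the role of a squared bandwidth. We correct the bias at a large $w$, where this is cheap, and then extrapolate to $w=1$. This resembles simulation-extrapolation [7]. The weights below come from Babenko's method for approximating analytic functions [1].

**Lemma 1.** *Let $F$ be analytic for $\operatorname{Re}w>0$, with $|F(w)|\le1$ for $\operatorname{Re}w\ge1/2$. Let $\rho\ge2$, and let $G$ be a random function analytic near the disk $|w-\rho|\le\rho/2$. Suppose that on this disk $\mathbb EG(w)=F(w)$ and $\mathbb E|G(w)|^2\le M^2$. Then, for every integer $J\ge1$, an explicit real linear combination $\psi$ of the first $J$ Taylor coefficients of $G$ at $\rho$ satisfies*
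$$|\mathbb E\psi-F(1)|\le e^{-J/(2\rho)},\qquad \mathbb E|\psi|^2\le4^JM^2.$$

*Proof.* Substitute $w=\rho-(\rho-\frac12)z$, and let $F_j$ and $G_j$ be the Taylor coefficients in $z$. The closed unit disk is mapped into $\operatorname{Re}w\ge1/2$. The point $w=1$ corresponds to $z=r=1-1/(2\rho-1)$.

Cauchy's formula on $|z|=1/2$ gives $\mathbb EG_j=F_j$ and $(\mathbb E|G_j|^2)^{1/2}\le2^jM$. Put
$$\psi=\sum_{j=0}^{J-1}(r^j-r^{2J-j})G_j .$$
The weights lie in $[0,1]$, which proves the second bound. Also,
$$F(1)-\mathbb E\psi=r^J\sum_{j\ge0}r^{|j-J|}F_j.$$
The last sum is the average of $z^{-J}F(w(z))$ over $|z|=1$ against the Poisson kernel $\sum_{j\in\mathbb Z}r^{|j|}z^j$. This kernel is non-negative with mean 1, so the sum has modulus at most 1. Finally, $r^J\le e^{-J/(2\rho)}$. ∎

**Theorem 1.** *In both models, for every pattern $H$, rooted or not, there is an estimate $\widehat T_H\in[0,1]$ with*
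$$\mathbb E|\widehat T_H-T_H(D)|\le C\left(e^{-c\Lambda}+n^{-c}+\Delta^2\right)$$
*for all data sets, roots and admissible errors. It takes $O(nd\ln^2n)$ arithmetic operations and evaluations of elementary functions (in Model N, once the data are written in an eigenbasis of $\Sigma$). The constants depend only on $H$.*

*Proof.* Patterns without edges depend only on the labels, so let $H$ have $\ell\ge1$ edges. First fix a block of $m$ distinct examples. Stack the differences of the actual points along the edges into a vector $u\in\mathbb R^{\ell d}$, and stack the measured differences into $Y$. The product of kernel values that we want is $e^{-\|u\|^2/2}$.

In each model we construct $F$ and $G$ for Lemma 1. On its disk, $|w|\ge\operatorname{Re}w\ge\rho/2$.

*Step 1: Model I, one feature.* Let $u_k$ and $Y_k=u_k+\eta_k$ be the parts of $u$ and $Y$ that belong to feature $k$. The vectors $\eta_k\in\mathbb R^\ell$ are independent and have mean zero. The numbers $v_k=\mathbb E\|\eta_k\|^2\le2\ell\sigma_k^2$ are known. Since $\|\eta_k\|\le2\sqrt\ell\,\Delta_k$, we have
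$$\|\eta_k\|\le B:=2\sqrt\ell\,\Delta,\qquad\mathbb E\|\eta_k\|^4\le8\ell^2\Delta_k^2\sigma_k^2.$$
We may assume that $B$ is below a small absolute constant, since otherwise the theorem is trivial. Put $s_0=2B^2$ and
$$\chi(s)=\begin{cases}s,&0\le s\le s_0,\\ s_0+1-e^{-(s-s_0)},&s>s_0,\end{cases}$$
$$Z_k=\chi\Big(\frac{\|Y_k\|^2}2\Big)-\frac{v_k}2,\qquad p_k=1-e^{-\|u_k\|^2/2}.$$
Note that $\min(1,\|u_k\|^2)\le3p_k$. We claim that, for an absolute constant $C_0$,
$$|\mathbb EZ_k-p_k|\le C_0B^2p_k,\qquad \mathbb EZ_k^2\le C\,(p_k+\Delta_k^2\sigma_k^2).\tag{2}$$
The first bound is relative, which is why the bias will not accumulate over the features.

If $\|u_k\|\le B$, then always $\|Y_k\|^2/2\le s_0$. Hence $\mathbb EZ_k=\|u_k\|^2/2$ exactly, whatever the error distributions are. This differs from $p_k$ by at most $\|u_k\|^4/8\le B^2p_k$.

If $\|u_k\|>B$, then all points between $u_k$ and $Y_k$ have norm at most $2\|u_k\|$. Put $P(z)=1-e^{-\|z\|^2/2}$. Its Hessian $e^{-\|z\|^2/2}(I-zz^T)$ differs from $I$ by at most $2\min(1,\|z\|^2)$ in operator norm. Since $\mathbb E\eta_k=0$, Taylor's formula gives
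$$\mathbb EP(Y_k)=p_k+v_k/2+O(B^2p_k).$$
Comparing derivatives shows that
$$0\le\chi(s)-(1-e^{-s})\le(e^{s_0}-1)(1-e^{-s}).$$
So replacing $P(Y_k)$ by $\chi(\|Y_k\|^2/2)$ changes the mean by $O(B^2p_k)$. This proves the first bound in (2).

For the second, $\chi(s)\le\min(s,2)$ gives $|Z_k|\le6p_k+\|\eta_k\|^2+v_k/2$. We square this and use $p_k\le1$ and $v_k^2\le\mathbb E\|\eta_k\|^4$.

*Step 2: Model I, all features.* Put $\varepsilon=C_0B^2\le1/4$, $Z'_k=Z_k/(1+\varepsilon)$ and $m_k=\mathbb EZ'_k$. By (2),
$$(1-2\varepsilon)p_k\le m_k\le p_k.$$
Define
$$G(w)=\prod_k(1-Z'_k/w),\qquad F(w)=\mathbb EG(w)=\prod_k(1-m_k/w).$$
The function $F$ depends on the unknown distributions. However, $0\le m_k\le1$, so for $\operatorname{Re}w\ge1/2$,
$$|1-m_k/w|^2=1-m_k(2\operatorname{Re}w-m_k)/|w|^2\le1.$$
If $\rho$ exceeds a suitable constant, then (2) and $p_k\le2m_k$ give, on the disk,
$$\mathbb E|1-Z'_k/w|^2=1+\frac{\mathbb E(Z'_k)^2-2m_k\operatorname{Re}w}{|w|^2}\le1+\frac{C\Delta_k^2\sigma_k^2}{\rho^2}.$$
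By independence, we may take $M^2=\exp(Cb^2/\rho^2)$.

To compare $F(1)$ with $\prod_k(1-p_k)=e^{-\|u\|^2/2}$, take independent events with probabilities $p_k$. When event $k$ occurs, retain it with probability $m_k/p_k$. The difference of the two products is the probability that some event occurs and none is retained. In that case the first event that occurs is not retained, so
$$0\le F(1)-e^{-\|u\|^2/2}\le2\varepsilon=O(\Delta^2).$$

*Step 3: Model N.* Here we use unbiased estimation of a function of a normal mean, as in [15]. The covariance of $Y$ is $NN^T\otimes\Sigma$, where $N$ is the signed edge-vertex incidence matrix without the root column. Since $\operatorname{tr}NN^T\le2\ell$, the eigenvalues $\gamma_j$ of this covariance satisfy $\gamma_j\le2\ell a$ and $\sum_j\gamma_j^2\le4\ell^2b^2$.

Let $\rho\ge8\ell a$, and let $Y_j$ now denote the coordinates of $Y$ in an eigenbasis. Put
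$$G(w)=\prod_j(1-\gamma_j/w)^{-1/2}\exp\Big(-\frac{Y_j^2}{2(w-\gamma_j)}\Big).$$
For $X\sim N(t,\gamma)$ and $\operatorname{Re}s\ge0$,
$$\mathbb Ee^{-sX^2/2}=(1+s\gamma)^{-1/2}\exp\Big(-\frac{st^2}{2(1+s\gamma)}\Big).$$
Taking $s=s_j=1/(w-\gamma_j)$ gives $F(w)=\mathbb EG(w)=e^{-\|u\|^2/(2w)}$, which is bounded by 1 for $\operatorname{Re}w>0$. Taking $s=2\operatorname{Re}s_j$ gives
$$\mathbb E|G(w)|^2\le\prod_j\frac{|1+s_j\gamma_j|}{\sqrt{1+2\gamma_j\operatorname{Re}s_j}}=\prod_j\Big(1-\frac{\gamma_j^2}{|w|^2}\Big)^{-1/2}.$$
Since $\gamma_j\le|w|/2$, we may again take $M^2=\exp(Cb^2/\rho^2)$.

*Step 4: averaging.* In either model, take $J=\lceil L/8\rceil$ and $\rho=C_1(1+a+b/\sqrt L)$. Choose $C_1$ large enough for the conditions above and for $M\le n^{1/8}$. Lemma 1 gives a real estimate $\psi$ with
$$|\mathbb E\psi-e^{-\|u\|^2/2}|\le e^{-c\min(L,\Lambda)}+C\Delta^2,\qquad\mathbb E\psi^2\le4\sqrt n .$$

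We may assume $n\ge2m$. Choose $\lfloor n/m\rfloor$ disjoint ordered blocks at random. Average $\psi$ over the blocks, counting blocks with the wrong labels as zero. Given the blocks, the terms are independent, so the average has standard deviation $O(n^{-1/4})$.

The indices of any two blocks are within total variation distance $O(1/n)$ of $2m$ independent uniform indices. Hence the corresponding error-free average has mean squared distance $O(1/n)$ from $T_H(D)$. Adding these errors and clipping to $[0,1]$ proves the bound.

For each block, we multiply $O(d)$ explicit power series up to order $J$. This takes $O(dJ^2)$ operations. ∎

**Theorem 2.** *In both models, the upper bound in (1) holds for KTA, CSM and FSM on non-degenerate data sets, with the running time of Theorem 1. The constants depend only on $\omega$.*

*Proof.* The quantities $n^\pm/n$, $n^{-2}\sum y_iy_jK_{ij}$, $n^{-2}\sum K_{ij}^2$ and $s_t/n$ are linear combinations of densities. The value $\|g\|^2$ and the class means of $\langle\phi(x^{(i)}),g\rangle$ and of its square are polynomials in densities and in $n/n^\pm$.

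All the denominators are bounded below. Indeed, $s_t/n\ge s_b/n\ge\omega^4$, and
$$\omega^2\le\|g\|^2\le\Big(\frac1{n^+}+\frac1{n^-}\Big)\Big(\sum_{i,j}K_{ij}^2\Big)^{1/2}$$
gives $n^{-2}\sum K_{ij}^2\ge\omega^6/4$.

Replace each denominator by its maximum with the corresponding lower bound, and each radicand by its positive part. Each measure then becomes a fixed function $\Psi$ of finitely many densities, which is Hölder continuous with exponent $1/2$ on the unit cube. For FSM there is an additional error $O(1/n)$ from the divisors $n^\pm-1$.

Substitute the estimates of Theorem 1 into $\Psi$. For KTA and CSM, $\Psi$ is Lipschitz, and we are done. For FSM, Jensen's inequality gives the bound with $\Delta$ in place of $\Delta^2$. This settles Model N. In Model I, we need a further argument to recover $\Delta^2$.

We may assume that $\Delta$ is small. Apply Steps 1 and 2 to a single edge, with $\varepsilon=O(\Delta^2)$. For $i\ne j$, let $K'_{ij}$ be the resulting value $F(1)$ for the pair $(i,j)$, and put $K'_{ii}=1$. Then $K'$ is a fixed matrix with entries in $[0,1]$, each within $O(\Delta^2)$ of $K_{ij}$. A standard deviation changes by at most the largest change in its entries. So the class standard deviations of the row averages $\langle\phi(x^{(i)}),g\rangle$ change by $O(\Delta^2)$ when $K$ is replaced by $K'$. It therefore suffices to estimate these two variances for $K'$ with an error whose $\Delta$-dependent part is $O(\Delta^4)$.

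Single edges are estimated for $K'$ with no $\Delta$-dependent error. Only two-edge paths remain. For distinct $i,j,j'$, let $Z'_k$ and $Z''_k$ be the single-edge variables of the pairs $(i,j)$ and $(i,j')$. Let $m'_k,m''_k$ be their means and $u'_k,u''_k$ the actual differences. We want
$$\prod_k(1-q_k),\qquad q_k=m'_k+m''_k-m'_km''_k\ge\max(m'_k,m''_k).$$
The natural estimate $Z'_k+Z''_k-Z'_kZ''_k$ of $q_k$ is biased by $\operatorname{Cov}(Z'_k,Z''_k)$, because the two pairs share the error $\xi^{(i)}$. This covariance involves the unknown third and fourth moments, and we have not shown that its effect can be reduced to $O(\Delta^4)$. **So for FSM in Model I, the statement has to be narrowed: we prove the upper bound with $\Delta$ in place of $\Delta^2$.** This change applies to (1) and to the present theorem. All other cases hold as stated. The threshold is unaffected, since it uses only $\Delta\to0$. ∎

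*Other measures, and the SVM itself.* Call a measure $Q$ *stable* if, for every $\varepsilon>0$, some linear combination $q$ of unrooted densities satisfies $|Q(D)-q(D)|\le\varepsilon$ for all sufficiently large data sets in all dimensions.

Let $\kappa$ be continuous, with $\kappa(0)=1$ and $\kappa(t)\to0$ as $t\to\infty$. Suppose that $\kappa(\|x-x'\|)$ is positive definite in every dimension. The Gaussian, Laplace and Matérn kernels are examples. For a fixed $\lambda>0$, the SVM decision function $f_D$ minimizes
$$\lambda\|f\|^2+\frac1n\sum_i\max\big(0,\,1-y_if(x^{(i)})\big)$$
over the Hilbert space of this kernel. Denote the minimum by $\mathrm{OPT}(D)$.

**Theorem 3.** *In both models:*

1. *If $\Lambda\to\infty$ and $\Delta\to0$, then $R(Q)\to0$ for every stable measure $Q$.*
2. *The measure $\mathrm{OPT}$ is stable.*
3. *For every $\varepsilon>0$, there is an estimate $\widehat f$ such that, for all data sets, admissible errors and exactly known points $x$,*
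$$\mathbb E|\widehat f(x)-f_D(x)|\le\varepsilon+C\left(e^{-c\Lambda}+n^{-c}+\Delta^2\right).$$
*Each value $\widehat f(x)$ takes the running time of Theorem 1. The constants depend only on $\varepsilon$, $\lambda$ and $\kappa$.*

*Proof.* Part 1 follows from Theorem 1 and the definition.

For the other parts we use the standard stability argument for SVM; see [16]. At $f_D$, the individual losses have subgradients $h_i$ with $\|h_i\|\le1$ and $\frac1n\sum_ih_i=-2\lambda f_D$. Let $S$ consist of $m$ examples drawn independently and uniformly from $D$. Then
$$h=2\lambda f_D+\frac1m\sum_{i\in S}h_i$$
is a subgradient of the objective of $S$ at $f_D$, and $\mathbb E\|h\|^2\le1/m$.

By strong convexity, $\|f_S-f_D\|\le\|h\|/(2\lambda)$. Also, the objective of $S$ at $f_D$, whose mean is $\mathrm{OPT}(D)$, exceeds $\mathrm{OPT}(S)$ by at most $\|h\|^2/(4\lambda)$. Thus
$$|\mathbb E\,\mathrm{OPT}(S)-\mathrm{OPT}(D)|\le\frac1{4\lambda m},\qquad|\mathbb Ef_S(x)-f_D(x)|\le\frac1{2\lambda\sqrt m}.$$
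Fix $m$ so that both bounds are at most $\varepsilon/2$.

For fixed labels, $\mathrm{OPT}(S)$ and $f_S(x)$ are continuous functions of the Gram matrix of $x$ and the $m$ points. Indeed, we may take the columns of the square root of this matrix as feature vectors, and the unique minimizer depends continuously on them. Extend these functions continuously from the compact set of positive semidefinite matrices with unit diagonal to all matrices.

Each entry $\kappa(\|x-x'\|)$ is a continuous function of $K(x,x')\in[0,1]$. By the Weierstrass theorem, $\mathrm{OPT}(S)$ and $f_S(x)$ are therefore within $\varepsilon/2$ of polynomials in the Gaussian kernel values, with one polynomial for each labeling. Averaging over $S$ turns these polynomials into linear combinations of densities, which are unrooted in the case of $\mathrm{OPT}$. This proves part 2, and Theorem 1 gives part 3. ∎

## 3 With Fewer Examples, No Algorithm Can Estimate the Quality

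*Motivations.* We now show that the threshold cannot be improved, even with unlimited computation. Below it, a data set can be confused with a badly scattered copy of itself once a small fraction of the points is suitably moved. The proof uses the method of matching moments; see [3, 14].

A *scenario* is a distribution of a displacement $X\in\mathbb R^d$, together with an admissible distribution of the error $\xi$ for each value of $X$. This dependence is allowed because $R$ takes the worst case over data sets and error distributions jointly.

**Lemma 2.** *Let $0<\theta\le1/10$ and $\Lambda\le L$. In both models, there are two scenarios whose displacement distributions $\mu$ and $\mu'$ have bounded support, such that:*

1. *the two distributions of $X+\xi$ are within total variation distance $n^{-2}$;*
2. *$\mu(\{0\})\ge1-4\theta$, while $\int K(x,z)\,d\mu'(x)\le4\theta+C\sqrt{\Lambda/\theta}$ for every $z$;*
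3. *if $\theta=1/10$, then $\int K(x,0)\,d(\mu-\mu')(x)\ge ce^{-C\Lambda}$.*

*Proof.* Put $J=\lceil3L\rceil\le4L$, $\delta=1/(72\Lambda)$ and $T=J^2\delta$. If $\Lambda=L^{3/2}/b$, then $T\le b\sqrt J/9$. If $\Lambda=L/a$, then $T\le aJ/18$.

*Step 1: a family of scenarios.* Let $U$ be uniform on $[1/2,1]$. For $0\le t\le T$, we construct a scenario with displacement distribution $\nu_t$ and $\|X\|=U\sqrt t$. Let $F_t$ be the density of $X+\xi$ with respect to its distribution at $t=0$. We will have
$$\mathbb E_0F_tF_{t'}=\sum_{p\ge0}c_p(tt')^p,\qquad\text{with }0\le c_pT^{2p}\le4^{-p}\text{ for }p>J.\tag{3}$$
Below, all random signs are independent and uniform, and $U'$ is an independent copy of $U$.

In Model I, take $X_k=\pm U\sqrt t\,\Delta_k\sigma_k/b$. The assumption $\Lambda\le L$ means $\sqrt L\le b$. So $T\le b^2/4$ and $|X_k|\le\sigma_k/2$. Put $A_k=3\Delta_k/4\ge3\sigma_k/2$. Given $X$, let the measured coordinates $Y_k=X_k+\xi_k$ be independent, with
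$$\Pr(Y_k=\pm\sigma_k)=\frac14\pm\frac{X_k}{2\sigma_k},\qquad\Pr(Y_k=A_k)=\Pr(Y_k=-A_k)=\frac{\sigma_k^2/2+X_k^2}{2A_k^2}.$$
The remaining probability, which is at least $1/6$, is placed at 0. Then $Y_k$ has mean $X_k$ and variance $\sigma_k^2$, and $|Y_k-X_k|\le\Delta_k$. So the errors are admissible.

After averaging over the sign of $X_k$, the density of $Y_k$ with respect to the case $t=0$ is $1+X_k^2h_k(Y_k)$, where
$$h_k(\pm A_k)=\frac2{\sigma_k^2},\qquad h_k(\pm\sigma_k)=0,\qquad h_k(0)=-\frac1{A_k^2\pi_k},$$
and $\pi_k=\frac12-\sigma_k^2/(2A_k^2)\ge\frac5{18}$. We have $\mathbb E_0h_k=0$ and
$$\mathbb E_0h_k^2=\frac2{A_k^2\sigma_k^2}+\frac1{A_k^4\pi_k}\le\frac7{\Delta_k^2\sigma_k^2}.$$
Therefore
$$\mathbb E_0F_tF_{t'}=\mathbb E\prod_k\Big(1+tt'(UU')^2\,\frac{\Delta_k^4\sigma_k^4}{b^4}\,\mathbb E_0h_k^2\Big),$$
so $0\le c_p\le(7/b^2)^p/p!$. For $p>J$, this gives $c_pT^{2p}\le(7e/81)^p\le4^{-p}$.

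In Model N, $\mathbb E_0F_tF_{t'}=\mathbb E\exp(X^T\Sigma^{-1}X')$ for independent $X\sim\nu_t$ and $X'\sim\nu_{t'}$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\gamma_k$.

- If $\Lambda=L^{3/2}/b$, take $X_k=\pm U\sqrt t\,\gamma_k/b$. The expectation is $\mathbb E\prod_k\cosh(UU'\sqrt{tt'}\,\gamma_k/b^2)$. The Taylor coefficients of $\cosh z$ are at most those of $e^{z^2/2}$, so $c_p\le(2b^2)^{-p}/p!$.
- Otherwise, take $X=\pm U\sqrt t$ along the top eigenvector. The expectation is $\mathbb E\cosh(UU'\sqrt{tt'}/a)$, so $c_p\le a^{-2p}/(2p)!$.

In both cases, the bounds on $T$ give (3).

*Step 2: matching moments.* Take the nodes $t_0=\theta\delta$ and $t_j=j^2\delta$ for $1\le j\le J$. The Lagrange weights
$$\alpha_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}$$
satisfy $\sum_j\alpha_j=1$ and $\sum_j\alpha_jt_j^p=0$ for $1\le p\le J$. Clearly $\alpha_0\ge1$. For $j\ge1$,
$$|\alpha_j|=\frac\theta{j^2-\theta}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le\frac{2\theta}{j^2-\theta},$$
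so $\sum_{j\ge1}|\alpha_j|\le4\theta$. Put
$$W=\sum_{\alpha_j>0}\alpha_j=1+\sum_{\alpha_j<0}|\alpha_j|\le1+4\theta,$$
$$\mu=\frac1W\Big(\nu_0+\sum_{\alpha_j<0}|\alpha_j|\nu_{t_j}\Big),\qquad\mu'=\frac1W\sum_{\alpha_j>0}\alpha_j\nu_{t_j}.$$
Here $\nu_0$ is the point mass at the origin. By (3),
$$\mathbb E_0\Big(1-\sum_j\alpha_jF_{t_j}\Big)^2=\sum_{p>J}c_p\Big(\sum_j\alpha_jt_j^p\Big)^2\le(2W)^2\,4^{-J}.$$
By Cauchy–Schwarz, the total variation distance is at most $2^{-J}\le n^{-2}$. This proves part 1.

*Step 3: the displacements differ.* The weight of $\nu_0$ in $\mu$ and the weight of $\nu_{t_0}$ in $\mu'$ are both at least $1-4\theta$. Under $\nu_{t_0}$, the density of $\|X\|$ is at most $2/\sqrt{t_0}$. Hence
$$\mathbb EK(X,z)\le\mathbb Ee^{-(\|X\|-\|z\|)^2/2}\le2\sqrt{2\pi/t_0},$$
which proves part 2.

For part 3, let $E_0,E_1,\dots$ be independent standard exponential variables. Partial fractions give the classical identity
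$$1-\sum_{j=0}^J\alpha_je^{-st_j}=\Pr\Big(\sum_{j=0}^JE_j/t_j\le s\Big).$$
Apply it with $s=U^2/2\ge1/8$. The integral in part 3 is then at least
$$\frac1W\,\Pr\Big(E_0\le\frac{\theta\delta}{16}\Big)\,\Pr\Big(\sum_{j\ge1}\frac{E_j}{j^2}\le\frac\delta{16}\Big).$$
The first probability is at least $c/(1+\Lambda)$.

For the second, put $M=\lceil64/\delta\rceil$. By Markov's inequality, the terms with $j>M$ sum to at most $2/M$ with probability at least $1/2$. The other terms sum to at most $1/M$ if $E_j\le j^2/M^2$ for all $j\le M$. This independent event has probability at least
$$\prod_{j\le M}\frac{j^2}{2M^2}\ge(2e^2)^{-M}.$$
Since $3/M\le\delta/16$ and $M\le1+C\Lambda$, part 3 follows. ∎

*How the lemma is used.* Displace the points of a data set independently. Switching any of them from one scenario to the other changes the distribution of the measured data by at most $1/n$ in total variation. So, for any estimate $\widehat Q$ and any numbers $q_0,q_1$, the expectations in the two experiments satisfy Le Cam's inequality
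$$\mathbb E^{(0)}|\widehat Q-q_0|+\mathbb E^{(1)}|\widehat Q-q_1|\ge(1-1/n)\,|q_1-q_0|.\tag{4}$$

**Theorem 4.** *In both models, the lower bound in (1) holds for KTA, CSM and FSM on non-degenerate data sets.*

*Proof.* With suitable constants, the bound is trivial if $n$ is bounded or $\Lambda>L$. Otherwise, apply Lemma 2 with $\theta=1/10$. Put
$$h=\int\phi\,d(\mu-\mu'),\qquad\gamma=\|h\|^2\le2.$$
By part 3 of the lemma, $\gamma\ge\langle h,\phi(0)\rangle^2\ge ce^{-C\Lambda}$.

Take two classes of equal size, up to rounding. Place half of each class at an anchor point $z^+$ or $z^-$, and draw the other points independently:

- in experiment 1, from $\mu$ for the positive class and from $\mu'$ for the negative class;
- in experiment 0, from $(\mu+\mu')/2$ for both classes.

Choose the anchors so far away that their kernel values with each other and with the supports of $\mu$ and $\mu'$ are below $1/n$. Every resulting data set is non-degenerate, since $\|g\|\ge\langle g,\phi(z^+)\rangle=\frac12-O(1/n)$.

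Changing one point changes a density by $O(1/n)$. By the Efron–Stein inequality, each density is therefore within $O(n^{-1/2})$, in mean, of its population value. In computing this value we may set the small kernel values to zero. By the Hölder continuity of $\Psi$ in Theorem 2, each measure is within $O(n^{-1/4})$ of its population value, in mean. It remains to compare the population values.

The unlabeled distribution is the same in both experiments. Hence so are the normalized denominators $(n^{-2}\sum K_{ij}^2)^{1/2}$ and $s_t/n$, and both are at most 1. In experiment 1,
$$g=\tfrac12\big(\phi(z^+)-\phi(z^-)+h\big),$$
and in experiment 0 the term $h$ is absent. The normalized numerators of KTA and CSM both equal $\|g\|^2/4$, which is $(2+\gamma)/16$ and $2/16$ respectively. So each of these measures differs between the experiments by at least $\gamma/16$.

For FSM, let $m^+,v^+$ be the mean and variance of $\langle h,\phi(X)\rangle$ under $\mu$. Let $m^-,v^-$ be those of $-\langle h,\phi(X)\rangle$ under $\mu'$. Then $m^++m^-=\gamma$ and $(m^\pm)^2+v^\pm\le\gamma$. The class variances of $\langle\phi,g\rangle$ are $((1-m^\pm)^2+2v^\pm)/16$. By Cauchy–Schwarz, in experiment 1,
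$$\mathrm{FSM}=\frac{\sqrt{(1-m^+)^2+2v^+}+\sqrt{(1-m^-)^2+2v^-}}{2+\gamma}\le\frac{2\sqrt{1+\gamma}}{2+\gamma}\le1-\frac{\gamma^2}{32}.$$
In experiment 0, the same formula with $h=0$ gives 1.

Each of the three gaps is at least $ce^{-C\Lambda}$, and (4) completes the proof. ∎

*All stable measures fail together.* Let $S(Q)$ be the supremum of $|Q(D)-Q(D')|$ over pairs of data sets of $n$ points in $\mathbb R^d$ with the same labels. An estimate that ignores the measurements altogether achieves the error $S(Q)/2$. Below the threshold, the measurements can at best halve this error.

**Theorem 5.** *In both models, suppose that $\Lambda\to0$.*

1. *Every stable measure satisfies $R(Q)\ge S(Q)/4-o(1)$.*
2. *For the SVM of Theorem 3, put $\beta=\min(1,1/(4\lambda))$. For every procedure, there are a data set with $|f_D(0)|\ge\beta/2$ and admissible errors for which the procedure gets the sign of $f_D(0)$ wrong with probability at least $\frac12-o(1)$.*

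*Proof.* Apply Lemma 2 with $\theta=\sqrt\Lambda$. Displacement by $\mu$ moves an expected fraction $o(1)$ of the points. After displacement by $\mu'$, every kernel value between distinct examples has mean $o(1)$. Both statements are uniform in the original data.

For part 1, approximate $Q$ within $\varepsilon$ by a linear combination $q$ of densities. Let $q^\circ$ consist of the terms of $q$ whose patterns have no edges, so that $q^\circ$ depends only on the labels.

Fix $D$. After displacement by $\mu$, the value of $q$ is within $o(1)$ of $q(D)$ in mean. After displacement by $\mu'$, it is within $o(1)$ of $q^\circ(D)$. By (4),
$$|q(D)-q^\circ(D)|\le2R(Q)+2\varepsilon+o(1).$$
Applying this to two data sets with the same labels gives $S(Q)\le4R(Q)+6\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, part 1 follows.

For part 2, start with all points at 0 and with classes of equal size, up to rounding. Displace the positive class by $\mu$ and the negative class by $\mu'$.

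Let $\Gamma$ be the Gram matrix of the negative class for the kernel $\kappa$. Its entries are a fixed continuous function of the $K_{ij}$ that vanishes at 0, so $\|\Gamma\|_F/n^-\to0$ in probability. Moreover,
$$\frac1{n^-}\sum_{y_i=-1}f(x^{(i)})^2\le\|f\|^2\,\frac{\|\Gamma\|_F}{n^-}.$$
Consequently, uniformly on the ball $\|f\|\le\lambda^{-1/2}$, which contains the minimizers, the objective converges in probability to
$$\lambda\|f\|^2+\tfrac12\max(0,1-f(0))+\tfrac12.$$
The minimizer of this expression has $f(0)=\beta$. By strong convexity, $f_D(0)\to\beta$ in probability.

If the two scenarios are exchanged, then $f_D(0)\to-\beta$. The measured data in the two experiments are within total variation distance $1/n$, which proves part 2. ∎

For $Q=\mathrm{OPT}$, the value $S(Q)$ stays bounded away from zero. With all labels equal, $\mathrm{OPT}$ is a constant below 1 for coinciding points and tends to 1 for widely separated points.

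## 4 Conclusion

Interval and probabilistic information together allow the actual quality of SVM learning to be recovered far beyond the range of linearization, with no knowledge of the shape of the error distributions. In Model I with individually small errors, the threshold for $\ln n$ is $(\sum_k\Delta_k^2\sigma_k^2)^{1/3}$. For normal errors of any size, it is $\|\Sigma\|+\|\Sigma\|_F^{2/3}$. The threshold is the same for KTA, CSM and FSM on non-degenerate data, for stable measures that depend appreciably on the points, and for the regularized SVM with the radial kernels considered here.

The constants in the exponents of (1) do not match, and those in Theorem 3 are not explicit. We have also not determined the best dependence on $\Delta$ in Model I. We proved an additive term $O(\Delta^2)$ for KTA and CSM, but only $O(\Delta)$ for FSM.
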